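# COMPRESSED SENSING VS. BISECTION: THE EXACT ERROR EXPONENT OF TOTAL VARIATION RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressive sampling measures a signal through random projections fixed in advance, and usually reconstructs it by $\ell_1$ minimization. Adaptive sampling locates a step by bisection, which halves the error with each sample. This paper determines the corresponding factor for a random projection. For a signal with $s$ separated jumps on a fine grid, total variation minimization from $k$ noiseless projections has mean square error $(s/(s+1))^k$, up to a power of $k$. Noise adds a term of the order of its variance. The best adaptive point sampling has error $2^{-k/s}$. The two exponents therefore coincide for one jump, and the non-adaptive convex method is exponentially better for two or more. Its typical error is smaller still, $e^{-k/s+o(k)}$. We also show that exact recovery of a signal of length $n$ has a sharp threshold at $s\log(n/s)$ projections.

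## 1. INTRODUCTION

In compressive sampling (CS), a signal $f\in\mathbb R^n$ is observed through $k$ random projections. For piecewise constant signals, the standard reconstruction minimizes the total variation (TV), the $\ell_1$ norm of the successive differences. Recovering all signals with $s$ jumps in this way requires at least order $\sqrt{sn}$ Gaussian projections [2]. For a fixed signal with separated jumps, order $s\log^2 n$ suffices [3], and the Gaussian width bounds of [4] reduce this to order $s\log(n/s)$. These guarantees begin only when $k$ exceeds a multiple of $\log n$, and their constants are not sharp.

Adaptive sampling (AS) chooses each point sample after seeing the earlier ones. Its error decays exponentially however fine the grid is, even in noise [5]. Castro, Haupt and Nowak [1] showed that CS also has exponentially decaying error on step functions. Their estimator searches over the step location, and they asked whether $\ell_1$ methods achieve comparable rates.

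We ask a more exact question. A bisection query is worth a factor of two in error. *What is one random projection worth to a generic $\ell_1$ decoder?* With $s$ jumps, the answer is a factor $1+1/s$ in mean and $e^{1/s}$ in probability, against $2^{1/s}$ for AS.

The closest earlier work concerns convex hulls of random paths. The hull of a random walk needs a time exponential in the dimension to absorb the origin [6, 7]. Exact formulas are given in [8], and Brownian counterparts in [9]. The threshold $s\log(n/s)$ appears in the study of faces of such hulls [10], which corresponds to a monotonicity constraint and randomly placed jumps. Our lower bounds build on the formulas of [8]. TV minimization, however, admits many non-monotone perturbations. We show that they leave even the large deviation exponents unchanged, and we determine the error of the actual minimizer below the recovery threshold.

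## 2. COMPRESSIVE SAMPLING AND BISECTION

Identify $u\in\mathbb R^n$ with a step function on $[0,1]$, and write
$$|u|^2=n^{-1}\|u\|^2=\int_0^1u^2,\qquad \mathrm{TV}(u)=\sum_i|u_{i+1}-u_i| .$$
For $s\ge1$ and $0<a<1$, let $\mathcal F(s,a)$ consist of the signals with exactly $s$ jumps, each of magnitude in $[a,1/a]$, whose constant pieces all have length at least $a/s$. We observe
$$y=\Phi f+w,$$
where the $k\times n$ matrix $\Phi$ has i.i.d. $N(0,1/n)$ entries and $w\sim N(0,\sigma^2I_k)$ is independent of $\Phi$. The estimate is any solution
$$\widehat f\in\arg\min\{\mathrm{TV}(u):\ \|y-\Phi u\|\le2\sigma\sqrt k\},\tag{1}$$
with $\widehat f=0$ if the program is infeasible. Since no amplitude bound is imposed, we use the truncated error $\mathcal E=\min\{1,|\widehat f-f|^2\}$.

**Theorem 1.** *There is $C=C(s,a)$ such that, for $f\in\mathcal F(s,a)$, $0\le\sigma\le1$, $k\ge C$ and every $n$,*
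$$\mathbb E[\mathcal E]\le C\sigma^2+k^{C}\Big(\frac s{s+1}\Big)^k .$$
*If $n\ge e^{2k}$, then also*
$$\mathbb E[\mathcal E]\ge C^{-1}\sigma^2+k^{-C}\Big(\frac s{s+1}\Big)^k .$$

The mean is dominated by rare sampling matrices, as the next theorem shows. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and note that $\mathbb E[U_1^{1/s}]=s/(s+1)$.

**Theorem 2.** *Let $\sigma=0$ and $0<\kappa<1$. There is $C=C(s,a,\kappa)$ such that the following hold for $f\in\mathcal F(s,a)$, $k\ge C$ and $n\ge e^{2k}$.*

*(a) For $\kappa k\le\Lambda\le k$,*
$$k^{-C}\le\frac{\Pr(\mathcal E^s\ge e^{-\Lambda})}{\Pr(U_1\cdots U_k\ge e^{-\Lambda})}\le k^C .$$

*(b) With probability at least $1-1/k$, we have $|s\log\mathcal E+k|\le C\sqrt{k\log k}$.*

Both theorems also hold for the Rademacher projections of [1] when $n\ge e^{Ck}$ (Section 5). The lower bounds need a fine grid because recovery eventually becomes exact. The last theorem says when, and allows $s$ to grow.

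**Theorem 3.** *Let $\sigma=0$, fix $a,\zeta\in(0,1)$, and let $n/s\to\infty$. Uniformly over $f\in\mathcal F(s,a)$, the probability that $f$ is the unique solution of (1) tends to one if $k\ge(1+\zeta)s\log(n/s)$, and to zero if $k\le(1-\zeta)s\log(n/s)$.*

To compare with AS, consider the $\pm1$ signals that start at $-1$ and have their $i$th jump $t_i$ in $[\frac{4i-3}{4s},\frac{4i-1}{4s}]$. They belong to $\mathcal F(s,1/4)$. Bisecting each interval $\lfloor k/s\rfloor$ times gives error $O(2^{-k/s})$.

No adaptive point sampling scheme improves on this order when $n\ge e^{2k}$. Once its internal randomness is fixed, a scheme has at most $2^k$ outputs. Two signals within squared distance $\epsilon$ of one output satisfy $\sum_i|t_i-t_i'|\le\epsilon$. Each output thus serves at most $(\epsilon n+1)^s$ of the at least $(n/4s)^s$ signals. For $\epsilon=c2^{-k/s}$, with $c=c(s)$ small and $k$ large, at least half of the signals are not served.

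The factors by which one noiseless sample multiplies the error are therefore as follows.

| Jumps | Optimal AS | CS with TV, in mean | CS with TV, typically |
|---|---|---|---|
| 1 | 0.500 | 0.500 | 0.368 |
| 2 | 0.707 | 0.667 | 0.607 |
| 3 | 0.794 | 0.750 | 0.717 |
| $s$ | $2^{-1/s}$ | $s/(s+1)$ | $e^{-1/s}$ |

The adaptive scheme is told the number of jumps, the levels, and an interval containing each jump. Program (1) uses none of this information.

## 3. SIGNAL RECONSTRUCTION ALGORITHM

The analysis uses two properties of (1). Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$, $k$, $\sigma$ or the particular $f$.

First, define the convex set
$$K=\{h\in\mathbb R^n:\mathrm{TV}(f+h)\le\mathrm{TV}(f)\}$$
and the event $\mathcal N=\{\|w\|\le2\sigma\sqrt k\}$. Chernoff's bound gives $\Pr(\mathcal N^c)\le(2e^{-3/2})^k\le2^{-k}$, and $\mathcal N$ is certain if $\sigma=0$. On $\mathcal N$ the true signal is feasible, so $h=\widehat f-f$ satisfies
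$$h\in K,\qquad\|\Phi h\|\le4\sigma\sqrt k.\tag{2}$$
The upper bounds use nothing else about the estimate.

Second, every $u$ satisfies
$$\mathrm{TV}(u)\ge\mathrm{TV}(f)-C|u-f|.\tag{3}$$
Indeed, averaging $u$ over each constant piece of $f$ does not increase its variation, and each average is within $\sqrt{s/a}\,|u-f|$ of the corresponding level. Thus a feasible point with variation below $\mathrm{TV}(f)$ forces every minimizer away from $f$.

The class $\mathcal F_1$ of [1] consists of all steps from $-1$ to $+1$, including those near an endpoint. For this class, let $\widetilde f$ minimize $\|y-\Phi u\|$ over nondecreasing $u\in[-1,1]^n$, the convex hull of $\mathcal F_1$. Then, for $k\ge C$ and every $n$,
$$\sup_{f\in\mathcal F_1}\mathbb E|\widetilde f-f|^2\le C\sigma^2+k^C2^{-k}.\tag{4}$$
To see this, pad both vectors with $n$ entries $-1$ on the left and $n$ entries $+1$ on the right, and extend $\Phi/\sqrt3$ by independent columns. The padded signal lies in $\mathcal F(1,1/3)$, and the padded error is bounded and satisfies (2) on $\mathcal N$. The proof of Theorem 1 therefore applies.

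As in [1], a $d$-dimensional image with a Lipschitz boundary can be treated column by column. For $k\le n^{d-1}$, apply (4) with $\lceil C\log k\rceil$ projections on each of order $k/\log k$ evenly spaced columns, and copy each estimate to the nearby columns. The error is $O(\sigma^2+(\log k/k)^{1/(d-1)})$. At high SNR, convex decoding thus attains the rate of [1] up to a logarithm.

## 4. PROOFS OF THE THEOREMS

We take $k$ sufficiently large throughout. For $1<z\le z_0$, put
$$\beta=(1-z^{-2})/2<1/2.$$
Constants may depend on $z_0$.

We use the following facts about a closed convex cone $\mathcal C$ that is not a subspace [11, 12]. Its intrinsic volumes form the law of an integer-valued variable $V$. This law is unchanged by isometric embedding, and products of cones correspond to independent sums. For a standard Gaussian vector $g$,
$$\mathbb E\,e^{\beta\|\Pi_{\mathcal C}g\|^2}=\mathbb E\,z^V,\qquad \Pr(\ker\Phi\cap\mathcal C\ne\{0\})\ge\Pr(V>k).\tag{5}$$
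The first relation is the conic Steiner formula. The second combines Crofton's formula with the interlacing inequality. For $\mathcal B_m=\{x_1\ge\dots\ge x_m\ge0\}$, it is shown in [8] that $V$ is a sum of independent Bernoulli variables with parameters $1/(2j)$, $1\le j\le m$.

### 4.1. A comparison inequality

The use of Gordon's inequality in exponential form to obtain sharp large deviation bounds follows Stojnic [14].

**Lemma 1.** *Let $G$ be a standard Gaussian $k\times n$ matrix and $S$ a compact subset of the unit sphere. Put $\omega=\max_{x\in S}g^Tx$ and $\mu=\sqrt k(z-1/z)$. For $\rho\ge0$,*
$$\Pr\Big(\min_{x\in S}\|Gx\|\le\rho\sqrt k\Big)\le Ce^{z\rho k}z^{-k}\,\mathbb E\,e^{\mu\omega-\mu^2/(4\beta)} .$$

*Proof.* Let $N\in\mathbb R$ and $g'\in\mathbb R^k$ be further independent standard Gaussians. Gordon's inequality [13] states that $\min_S\|Gx\|+N$ stochastically dominates $\|g'\|-\omega$. Hence
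$$\mathbb E\,e^{-\mu\min_S\|Gx\|}\le e^{-\mu^2/2}\,\mathbb E\,e^{-\mu\|g'\|}\,\mathbb E\,e^{\mu\omega}.$$
Rescaling the integration variable by $1/z$ and using $\mu/z=2\beta\sqrt k$ gives
$$\mathbb E\,e^{-\mu\|g'\|}=z^{-k}e^{-\beta k}\,\mathbb E\,e^{\beta(\|g'\|-\sqrt k)^2}\le Cz^{-k}e^{-\beta k},$$
where the last step is Gaussian concentration. Since $\mu^2/2+\beta k=\mu^2/(4\beta)$, Markov's inequality completes the proof. $\square$

We will combine the lemma with the inequality $\mu x-\mu^2/(4\beta)\le\beta x^2$.

### 4.2. The cost of a dual certificate

Given a Brownian motion $X$ on an interval, define the *cost* of a continuous function $v$ to be $\int((v+X)')^2$. The cost is infinite unless $v+X$ is absolutely continuous.

**Lemma 2.** *Let $l$ be affine on an interval of length $T$, with total change at most $2\sqrt T$ in absolute value. Let $Q$ be the least cost of a function that equals $l$ at both ends and stays within $\sqrt T/2$ of $l$. Then $\mathbb E\,e^{\beta Q}\le C$.*

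*Proof.* By scaling, take $T=1$. Then $\sqrt Q\le2+\Psi$, where $\Psi^2$ is the least cost for $l=0$. Taking $v+X$ to be a fine piecewise linear interpolant of $X$ shows that $\Psi$ is finite. Adding a function $\psi$ to $X$ changes $\Psi$ by at most $\|\psi'\|_{L^2}$. By Borell's inequality [15], $\Psi$ exceeds its median by $t$ with probability at most $e^{-t^2/2}$. This suffices because $\beta<1/2$. $\square$

The next lemma is the main estimate. It shows that confining the certificate on both sides gives the same power of $m$ as the one-sided constraint associated with monotonicity.

**Lemma 3.** *For $m\ge3$, let $Q_m$ be the least cost of a function on $[0,1]$ with $v(0)=0$, $v(1)=1$ and $0\le v(j/m)\le2$ for all $j$. Then*
$$\mathbb E\,e^{\beta Q_m}\le C(\log m)^C\,m^{(z-1)/2}.$$

*Proof.* We begin with a crude construction on an interval of length between $1/2$ and $1$, starting from a level $x_0\in(0,1]$. While the current level $x$ is below $1$, use Lemma 2 on a block of length $x^2/4$ to move to $\min\{2x,1\}$. These blocks have total length at most $1/3$. Use one more block, with $l=1$, for the remaining time.

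The resulting function stays in $[0,2]$ and ends at $1$. There are at most $2+\log_2(1/x_0)$ blocks, and their costs are independent. Therefore
$$\mathbb E\,e^{\beta\,\mathrm{cost}}\le(2/x_0)^C.\tag{6}$$
Preceding this construction by one block on $[0,1/m]$, from $0$ to $m^{-1/2}$, gives
$$\mathbb E\,e^{\beta'Q_m}\le m^{C(\beta')}\quad\text{for every }\beta'<1/2.\tag{7}$$
In particular, we may assume that $m$ is large.

Put $L=\log m$, $r=\lfloor m/(AL)\rfloor$ and $\eta=r/m$, where $A$ is a large constant. The event $\Omega=\{\max_{[0,\eta]}|X|\le1/4\}$ fails with probability at most $2m^{-A/32}$. By Hölder's inequality and (7), we can choose $A=A(z_0)$ so that $\mathbb E[e^{\beta Q_m};\Omega^c]\le2$.

Let $\xi\in\mathbb R^r$ be the standard Gaussian vector with entries $\sqrt m\,(X(\frac jm)-X(\frac{j-1}m))$, and put $x=\Pi_{\mathcal B_r}\xi$. Let $Y$ be piecewise linear, with $Y(0)=0$ and increments $x_j/\sqrt m$. By the usual description of isotonic regression, $Y$ is the least nondecreasing concave majorant of the points $(j/m,X(j/m))$, $0\le j\le r$. On $\Omega$ we therefore have $0\le Y-X\le1/2$ at these points. Define
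$$v(t)=Y(t)-X(t)+t/\sqrt{\eta L},\qquad0\le t\le\eta .$$
On $\Omega$ this function meets the constraints and satisfies $\sqrt{\eta/L}\le v(\eta)\le1$. Its cost is at most
$$(\|x\|+L^{-1/2})^2\le(1+1/L)(\|x\|^2+1).$$

Continue on $[\eta,1]$ with the crude construction. Conditionally on $X|_{[0,\eta]}$, it contributes a factor at most $CL^C$, by (6). Finally, put $z'=(1-2\beta(1+1/L))^{-1/2}$, so that $z'\le z+C/L$. By (5),
$$\mathbb E\,e^{\beta(1+1/L)\|x\|^2}=\prod_{j\le r}\Big(1+\frac{z'-1}{2j}\Big)\le e^{(z'-1)(1+L)/2}\le Cm^{(z-1)/2}.\qquad\square$$

Now let $f$ have jumps at $t_1,\dots,t_s$, with signs $\varsigma_1,\dots,\varsigma_s$. Choose $\ell\in[\frac a{6s},\frac a{3s}]$. Call the $2s$ intervals $[t_i-\ell,t_i]$ and $[t_i,t_i+\ell]$ *flanks*, and divide each into $m$ *cells* of length $\delta=\ell/m$. Let $\bar h$ be obtained by averaging $h$ over each cell and leaving it unchanged outside the flanks.

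**Lemma 4.** *Let $W$ be a Brownian motion on $[0,1]$. There is a random variable $Q$ such that $\int\bar h\,dW\le\sqrt Q\,|h|$ for all $h\in K$, and*
$$\mathbb E\,e^{\beta Q}\le\big(C(\log m)^Cm^{z-1}\big)^s .$$
*Here $C$ depends only on $a$ and $z_0$.*

*Proof.* Let $Q$ be the least cost, relative to $W$, of a function $v$ with
$$v(0)=v(1)=0,\qquad v(t_i)=\varsigma_i\sqrt\ell,\qquad |v|\le\sqrt\ell\ \text{ outside the interiors of the cells}.$$
The step function $f+\bar h$ has no jumps inside cells. It is obtained by averaging $f+h$, so its variation is at most $\mathrm{TV}(f)$. Hence
$$\int v\,d\bar h=\int v\,d(f+\bar h)-\sqrt\ell\,\mathrm{TV}(f)\le0.$$
Summation by parts gives $\int\bar h\,dW=\int\bar h\,(v+W)'+\int v\,d\bar h$. The first claim follows from the Cauchy–Schwarz inequality and $|\bar h|\le|h|$.

On each flank take $v(t_i\pm\ell t)=\varsigma_i\sqrt\ell\,(1-\tilde v(t))$, with $\tilde v$ as in Lemma 3. By Brownian scaling and symmetry, the least cost there has the law of $Q_m$. Cut the rest of $[0,1]$ into at most $Cs$ intervals of length at most $\ell$, and apply Lemma 2 to each with $l=0$. All these costs are independent, which proves the second claim. $\square$

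### 4.3. Upper bounds

Let $p(\epsilon)=\Pr(\{\mathcal E\ge\epsilon\}\cap\mathcal N)$. We claim that, for $e^{-2k}\le\epsilon\le1$,
$$p(\epsilon)\le k^C\,z^{-k}\,\epsilon^{-s(z-1)}\exp\big(4zk\sigma/\sqrt\epsilon\big).\tag{8}$$
Since $K$ is convex and contains $0$, on this event some $h$ with $|h|^2=\epsilon$ satisfies (2). Apply Lemma 1 with $G=\sqrt n\,\Phi$, $\rho=4\sigma/\sqrt\epsilon$ and
$$S=\{h/\|h\|:h\in K,\ |h|^2=\epsilon\}.$$
Realize $g$ through the increments of $W$, so that $\omega=\epsilon^{-1/2}\max_h\int h\,dW$.

Take $m=\lceil k^2/\epsilon\rceil$. Let $W^\circ$ equal $W$ minus its linear interpolant on each cell, and zero outside the flanks. Put $R=\max|W^\circ|$. For $h\in K$,
$$\int(h-\bar h)\,dW=\int h\,dW^\circ\le\mathrm{TV}(h)R\le2\,\mathrm{TV}(f)R.$$
Thus $\omega\le\bar\omega+CR/\sqrt\epsilon$, where $\bar\omega=\epsilon^{-1/2}\max_h\int\bar h\,dW\le\sqrt Q$. The variable $\bar\omega$ depends only on $W-W^\circ$, so it is independent of $R$. Consequently
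$$\mathbb E\,e^{\mu\omega-\mu^2/(4\beta)}\le\mathbb E\,e^{\beta Q}\cdot\mathbb E\,e^{CR\sqrt{k/\epsilon}}.$$
The process $W^\circ$ consists of $2sm$ Brownian bridges of length at most $\epsilon/k^2$. Hence
$$\Pr(R\sqrt{k/\epsilon}>t)\le4sm\,e^{-2kt^2}\le e^{k(C-2t^2)},$$
and the last expectation is bounded. Lemma 4 now gives (8).

*Theorem 1.* Put $q=s/(s+1)$ and $\epsilon_0=\max\{q^k,A\sigma^2\}$, with $A$ a large constant. We may assume $\epsilon_0<1$. Then
$$\mathbb E[\mathcal E]\le2^{-k}+\epsilon_0+\int_{\epsilon_0}^1p(\epsilon)\,d\epsilon.$$
Where $\epsilon\ge k^2\sigma^2$, take $z=1/q$ in (8). This gives $p(\epsilon)\le k^Cq^k/\epsilon$, so this part of the integral is at most $k^Cq^k$.

Where $\epsilon_0\le\epsilon<k^2\sigma^2$, take $z=1/b$ with $b=s\log(1+1/s)\in(1/2,1)$. Then
$$p(\epsilon)\le k^C\exp\big(k(\log b+1-b+8/\sqrt A)\big).$$
Since $\log b+1-b<0$, this is at most $k^{-2}$ for large $A$ and $k$. This part of the integral is therefore at most $\sigma^2$.

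*Theorem 2.* Define
$$\pi(\Lambda)=\min_{z>0}z^{-k}e^{(z-1)\Lambda}=e^{k-\Lambda}(\Lambda/k)^k.$$
The probability $\Pr(U_1\cdots U_k\ge e^{-\Lambda})$ equals $\Pr(\mathrm{Poisson}(\Lambda)\ge k)$. For $\Lambda\le k$, it lies between $ck^{-1/2}\pi(\Lambda)$ and $\pi(\Lambda)$, by Stirling's formula and Chernoff's bound.

Taking $\epsilon=e^{-\Lambda/s}$ and $z=k/\Lambda$ in (8) gives the upper bound in (a), the case $\Lambda=k$ being trivial. Since $\pi(k-t)\le e^{-t^2/(2k)}$, it also shows that $s\log\mathcal E\le-k+C\sqrt{k\log k}$ except with probability at most $1/(2k)$.

*Theorem 3.* Take $m=\lfloor an/(3s)\rfloor$ and $\ell=m/n$. The cells are now pixels, so $\bar h=h$. Apply Lemma 1, with $\rho=0$, to the unit vectors of the polyhedral cone generated by $K$. By Lemma 4, uniqueness fails with probability at most
$$Cz^{-k}\big(C(\log m)^Cm^{z-1}\big)^s,$$
with $C$ independent of $s$. For $z=1+\zeta$ and $k\ge zs\log(n/s)$, the logarithm of this bound is at most
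$$-s\log(n/s)\,\big(z\log z-z+1-o(1)\big)\to-\infty.$$

### 4.4. Lower bounds

For $m\le an/(3s)$, use flanks made of $m$ cells of $\lfloor an/(3sm)\rfloor$ pixels each. Let $\mathcal M$ be the cone of vectors $h$ with the following properties:

- $h$ vanishes outside the flanks and is constant on each cell;
- $\varsigma_ih\ge0$ on the left flank of $t_i$, and $\varsigma_ih\le0$ on its right flank;
- on each flank, the magnitude of $h$ is nonincreasing in the distance from $t_i$.

Adding such an $h$ to $f$ replaces each jump by a monotone staircase, provided $\|h\|_\infty$ is at most half the smallest jump. The total variation is then unchanged.

The cone $\mathcal M$ is isometric to a product of $2s$ copies of $\mathcal B_m$. By (5),
$$\Pr(\ker\Phi\cap\mathcal M\ne\{0\})\ge\Pr(V_m>k),\tag{9}$$
where $V_m$ is a sum of independent Bernoulli variables, $2s$ of them with parameter $1/(2j)$ for each $j\le m$.

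*Theorem 3.* For $m=\lfloor an/(3s)\rfloor$, the mean of $V_m$ is $(1+o(1))s\log(n/s)$, and its variance is no larger. If $k\le(1-\zeta)s\log(n/s)$, Chebyshev's inequality shows that (9) tends to one. There is then a second feasible point with the same variation as $f$. This completes the proof of Theorem 3.

For the other two theorems we need a feasible point with strictly smaller variation, so that (3) applies. We obtain one by tilting $\mathcal M$ slightly.

**Lemma 5.** *With probability at least $(1-Ck^{-2})\Pr(V_m>k)-e^{-k^2/8}$, there is a vector $u$ with*
$$\Phi u=\Phi f,\qquad\|u-f\|_\infty\le C,\qquad\mathrm{TV}(u)\le\mathrm{TV}(f)-ck^{-4}m^{-1/2}.$$
*On the intersection of this event with $\mathcal N$, we have $\mathcal E\ge k^{-9}/m$.*

*Proof.* Let $f_0$ be $f$ minus its first value, so that $\|f_0\|_\infty\le s/a$. Let $\psi$ equal $\pm(2s\delta)^{-1/2}$ on the $2s$ cells adjacent to the jumps, with the signs prescribed in $\mathcal M$, and zero elsewhere. Then $|\psi|=1$. Define the linear map
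$$Dh=h-k^{-4}\Big(\int\psi h\Big)f_0 .$$

We first compare the laws of $\Phi$ and $\Phi D$. The map $D$ preserves $H=\mathrm{span}(\psi,f_0)$, is the identity on $H^\perp$, and satisfies $\|D-I\|\le Ck^{-4}$. In an $L^2$-orthonormal basis of $H$, the restriction of $\Phi$ is a standard Gaussian matrix $Z$ with at most two columns. The density of the law of $\Phi D$ relative to that of $\Phi$ is therefore
$$|\det D_H|^{-k}\exp\big(\tfrac12\|Z\|_F^2-\tfrac12\|ZD_H^{-1}\|_F^2\big),$$
where $D_H$ is the restriction of $D$ to $H$. This density is at least $1-Ck^{-2}$ when $\|Z\|_F^2\le k^2$, a condition that fails with probability at most $e^{-k^2/8}$. By (9), with the stated probability some nonzero $h\in\mathcal M$ has $\Phi Dh=0$.

Scale this $h$ so that $\|h\|_\infty=a/4$, and put $\tau=k^{-4}\int\psi h$. The largest magnitude of $h$ occurs next to a jump, so
$$k^{-4}\frac a4\sqrt{\frac\delta{2s}}\le\tau\le\frac12.$$
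The jumps of $f-\tau f_0$ have magnitude at least $a/2$. Hence $u=f+Dh=(f-\tau f_0)+h$ has variation $(1-\tau)\mathrm{TV}(f)$. Since $\delta\ge c/m$, this proves the first claim. On $\mathcal N$ the vector $u$ is feasible, and (3) gives $\mathcal E\ge ck^{-8}/m\ge k^{-9}/m$. $\square$

We also need a lower bound on the tail of $V_m$. If $\Lambda_m=s\log m$ lies in $[\kappa k/2,k]$, then
$$\Pr(V_m>k)\ge ck^{-1/2}\pi(\Lambda_m).\tag{10}$$
To prove this, let $z$ range over $[1/2,3/\kappa]$. Uniformly in that range,
$$\mathbb E\,z^{V_m}=\prod_{j\le m}\Big(1+\frac{z-1}{2j}\Big)^{2s}\ge ce^{(z-1)\Lambda_m}.$$
Under the law tilted by $z^{V_m}$, the Bernoulli parameters become $z/(2j+z-1)$, so the mean is $z\Lambda_m+O(1)$. Choose $z$ to make the mean exactly $k+1$.

An integer mean of a sum of independent Bernoulli variables is also its mode [16]. The variance is at most $k+1$, so Chebyshev's inequality shows that the mode has tilted probability at least $ck^{-1/2}$. Undoing the tilt gives
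$$\Pr(V_m=k+1)\ge ck^{-1/2}z^{-k}e^{(z-1)\Lambda_m},$$
which implies (10).

*Theorem 2.* Take $m=\lfloor k^{-9}e^{\Lambda/s}\rfloor$, so that $\Lambda_m=\Lambda-O(\log k)$. The derivative of $\log\pi$ is bounded on $[\kappa k/2,k]$, and $\pi(\Lambda)\ge\kappa^k$. Lemma 5 and (10) therefore give
$$\Pr(\mathcal E\ge e^{-\Lambda/s})\ge k^{-C}\pi(\Lambda).\tag{11}$$
This proves (a). The bound holds for every $\sigma$, because $\mathcal N$ is independent of $\Phi$.

For (b), take $m=\lceil e^{(k+t)/s}\rceil$ with $t=3\sqrt{k\log k}$. Then $\mathbb E V_m\ge k+t$, and Chernoff's bound gives $\Pr(V_m\le k)\le e^{-t^2/(2(k+t))}\le k^{-2}$. By Lemma 5, $s\log\mathcal E\ge-k-C\sqrt{k\log k}$ except with probability at most $1/(2k)$. This completes the proof of Theorem 2.

*Theorem 1.* Take $\Lambda=qk$ in (11). Since $e^{-qk/s}\pi(qk)=q^k$, we obtain $\mathbb E[\mathcal E]\ge k^{-C}q^k$.

Next, by Markov's inequality and independence, with probability at least $5/12$ we have both $\|w\|\le\frac32\sigma\sqrt k$ and $\|\Phi f_0\|\le2s\sqrt k/a$. In that case $f-\frac{a\sigma}{4s}f_0$ is feasible, and (3) gives $\mathcal E\ge c\sigma^2$. Averaging the two lower bounds completes the proof. $\square$

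## 5. RADEMACHER PROJECTIONS

Let $\Phi'$ have independent entries $\pm n^{-1/2}$ with equal probabilities, and let $n\ge e^{Ck}$ with $C$ large. By the Komlós–Major–Tusnády theorem [17], $\Phi'$ and $\Phi$ can be coupled so that all partial sums along corresponding rows differ by at most $n^{-1/3}$, except with probability at most $1/n$. Summation by parts then gives
$$\|(\Phi'-\Phi)h\|\le\sqrt k\,n^{-1/3}\big(\mathrm{TV}(h)+\|h\|_\infty\big).\tag{12}$$

For $h\in K$ with $|h|\le1$, the last factor is bounded. Thus (8) holds for $\Phi'$ with $\sigma$ replaced by $\sigma+Cn^{-1/3}$ and with $1/n$ added to the right side. The upper bounds in Theorems 1 and 2 follow.

For the lower bounds, let the columns of $J$ be the indicators of $k$ disjoint runs of $\lfloor n/k\rfloor$ pixels. The square matrix $\Phi J$ has i.i.d. Gaussian entries of variance at least $1/(2k)$. Its least singular value exceeds $2n^{-1/6}$ except with probability at most $k^Cn^{-1/6}$, as one sees by considering the distance of each column from the span of the others. By (12), the least singular value of $\Phi'J$ then exceeds $n^{-1/6}$.

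Given $u$ from Lemma 5, set
$$u'=u-J(\Phi'J)^{-1}\Phi'(u-f).$$
Then $\Phi'u'=\Phi'f$, and (12) gives $\mathrm{TV}(u'-u)\le Ckn^{-1/6}$. This is less than half the saving in Lemma 5, because only $m\le e^{2k}$ is used. The exceptional probabilities are negligible compared with (11). The lower bound $c\sigma^2$ used only second moments, so Theorems 1 and 2 hold for $\Phi'$.

## 6. CONCLUSIONS

At high SNR, non-adaptive projections with a generic convex decoder have the same mean error exponent as bisection for one jump. They have a better exponent than every adaptive point sampling scheme for two or more jumps, and a better typical error for any number.

The exponential term is the price of convexity. The staircases of Section 4.4 lie in the convex hull of the signals obtained by shifting the jumps of $f$, so no convex constraint that admits those signals can exclude them.

The maximum likelihood search of [1] does not pay this price. For Gaussian projections, the partial sums of the columns of $\Phi$ follow a $k$-dimensional Brownian motion $B$, and the estimated step location satisfies $\|B(\hat t)-B(t)\|\le\|w\|$. For $k\ge5$, the last exit time from a ball of radius $\rho$ has mean $\rho^2/(k-4)$ [18]. The mean square error of that search on $\mathcal F_1$ is therefore at most $8k\sigma^2/(k-4)$.

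The exact power of $k$ in Theorem 1 remains undetermined, as does the corresponding exponent for piecewise polynomial signals.
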